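# The Cost of a Remote Second Antenna in Noncoherent SIMO Channels via Oscillatory Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider noncoherent Rayleigh block fading with block-length $L$ and covariance rank $Q$, where $L\ge 2Q-1\ge3$ and any $Q$ fading coefficients of a block are linearly independent. A second receive antenna is known to lower the pre-log penalty from $Q/L$ to $1/L$. We ask how much of this gain survives when that antenna, which may process its signal arbitrarily, reaches the decoder through a link of rate $\kappa\log\mathrm{SNR}$. The cut-set bound permits the full gain at $\kappa_0=(Q-1)/L$. We show that this rate never suffices. For almost every covariance, the pre-log equals $\min[1-1/L,\,1-Q/L+\kappa/2]$ to within $1/\sqrt{2L}$, which determines the large-block limit at every link rate. Band-limited (Vandermonde) covariances are exceptional. As $L\to\infty$ with $Q/L\to\beta$, the penalty at $\kappa_0$ tends to $\beta/2$ for generic covariances, but lies asymptotically between $\beta^2/(1+\beta)$ and $\beta^2/(1-\beta)$ for Vandermonde ones. For $Q=2$, the pre-log at $\kappa_0$ is exactly $1-1/(L-1)$.

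## I. Introduction

When neither the transmitter nor the receiver knows the fading, an additional receive antenna can raise the capacity pre-log, the limiting ratio of capacity to the logarithm of the signal-to-noise ratio (SNR). Morgenshtern *et al.* [1] determined this gain for single-input multiple-output (SIMO) correlated block-fading channels. In this model the fading is independent across blocks of length $L$ and has a covariance matrix of rank $Q$ within a block. One antenna gives pre-log $1-Q/L$ [2]. Two give $1-1/L$, provided that $L\ge2Q-1$ and a nondegeneracy condition called Property (A) holds. Later work treated several transmit antennas with generic correlation [3], [4].

The explanation offered in [1] is that the second antenna resolves the uncertainty about the first antenna's channel. We ask *how much the second antenna has to say* in order to do so. To make this precise, we connect it to the decoder by a noiseless link of rate $\kappa\log\mathrm{SNR}$. This gives a symmetric primitive relay channel [5], whose pre-log obeys the cut-set bound [6]

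$$\chi(\kappa)\le\min[\,1-1/L,\;1-Q/L+\kappa\,].\tag{1}$$

In Gaussian networks with known coefficients, the cut-set bound is achievable to within a constant [7]. The improved converses for the Gaussian relay channel in [8]–[10] therefore do not affect its pre-log. The bound in [10] applies to general channels, but it involves an optimization that, to our knowledge, has not been carried out for noncoherent fading. Noncoherent relaying has been studied for stationary fading in the double-logarithmic regime [11] and for constant block fading, i.e., $Q=1$ [12]. The cost of describing a relay's channel to the decoder is considered in [13], [14] for relays that do not know the codebook. We know of no earlier treatment of the question above.

Our results assume $Q\ge2$, $L\ge2Q-1$, and Property (A). The bound (1) is then never attained at its corner $\kappa_0=(Q-1)/L$. For almost every covariance, the correct formula has $\kappa/2$ in place of $\kappa$, up to an error of at most $1/\sqrt{2L}$. Slow band-limited fading is an exception: there, nearly all of a link of rate $\kappa_0$ can be put to use. The remote antenna thus distinguishes covariances that are equivalent in [1].

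Technically, a logarithm turns the fading into additive noise concentrated on a curved submanifold of a torus. The converse trades off two bounds in the conditional entropy of the relay's message, as in [8], [15], and uses a functional inequality, as in [9]. Our inequality is an $L^2$ bound for a maximal operator of Nikodym type [16], derived from Fourier decay by a classical method [17, Ch. XI]. The coding scheme exploits the directions in which this decay is slow. It is modeled on the Knapp examples of harmonic analysis.

*Notation.* Logarithms are natural, and $\mathsf h(\cdot)$ is differential entropy. We write $\mathbb Z[i]$ for the Gaussian integers and $\mathbb T=\mathbb C/2\pi\mathbb Z[i]$. Densities, entropies and norms on powers of $\mathbb T$ refer to the uniform probability measure, so these entropies are nonpositive. The relation $f\lesssim g$ means $f=O(g)$. Implied constants never depend on the SNR or the code. We abbreviate

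$$n=L-1,\qquad d=Q-1,\qquad \kappa_0=d/L .$$

## II. System Model

In each block, antenna $r\in\{1,2\}$ receives

$$y^{(r)}=\sqrt\rho\,\operatorname{diag}(x)\,h^{(r)}+w^{(r)},\qquad h^{(r)}=Ds^{(r)} .$$

Here $x\in\mathbb C^L$ is the input and $D\in\mathbb C^{L\times Q}$ is known to all terminals. The vectors $s^{(r)}\sim\mathcal{CN}(0,I_Q)$ and $w^{(r)}\sim\mathcal{CN}(0,I_L)$ are unknown to all terminals, and are independent of each other and across antennas and blocks. We put $\delta=\rho^{-1/2}$.

**Throughout, $Q\ge2$, $L\ge2Q-1$, and $D$ satisfies Property (A) of [1]: any $Q$ of its rows are linearly independent.** We do not normalize the rows, since their norms can be absorbed into $x$ without changing any pre-log.

A code occupies $N$ blocks and has average energy at most $NL$. Let $X,Y_1,Y_2$ denote the transmitted codeword and the two received sequences. Antenna 2, the *relay*, sends a message $M$, an arbitrary function of $Y_2$ with at most $\rho^{\kappa NL}$ values. The decoder observes $(Y_1,M)$. Let $C(\rho,\kappa)$ be the capacity per channel use. We write $\chi(\kappa)$ for either the upper or the lower limit of $C(\rho,\kappa)/\log\rho$. All our bounds hold for both.

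By Property (A), the first $Q$ entries of a fading vector $h$ form a nondegenerate Gaussian vector and determine the other entries. Hence, almost surely,

$$h=h_1\,a(t),\qquad t=(h_2/h_1,\dots,h_Q/h_1)\in\mathbb C^d,$$

where $a_1=1$, $(a_2,\dots,a_Q)(t)=t$, and every $a_l$ is affine. The vector $t$ has a smooth density. On the set $\Omega_0$ where no $a_l$ vanishes, define

$$\ell(t)=(\log a_2(t),\dots,\log a_L(t))^{\mathsf T}.$$

The derivatives of $\ell$, and its value in $\mathbb T^n$, do not depend on the branches of the logarithms.

## III. Intuitive Analysis

This section is heuristic and is not used in the proofs. Ignore the noise, set $x_1=1$, and write $x_l=e^{\theta_l}$ for $l\ge2$. After normalizing by its first sample, antenna $r$ knows

$$\theta+\ell(t^{(r)})\in\mathbb C^n .$$

Because $t^{(1)}$ is unknown, the decoder lacks $d$ equations. The relay can supply linear combinations $\xi^{\mathsf T}\theta$, but each is corrupted by $\xi^{\mathsf T}\ell(t^{(2)})$.

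Suppose that approximate pilots reveal $t^{(r)}$ to antenna $r$ with accuracy $\varepsilon$. The relay announces its estimate, which takes $d\log\varepsilon^{-2}$ nats and says nothing about the data. It then selects $d$ vectors $\xi$ for which the derivatives of $\xi^{\mathsf T}\ell$ of orders $1,\dots,p-1$ vanish at the estimate. It can refine these combinations from accuracy $\varepsilon$ to accuracy $\varepsilon^p$, which conveys $(p-1)d\log\varepsilon^{-2}$ useful nats. The link efficiency is $1-1/p$.

Since $n\ge2d$, the order $p=2$ is always available. For generic $D$, the order $p=3$ imposes about $d^2/2$ conditions on $\xi$, which is too many when $d$ is proportional to $n$. For band-limited fading, $h$ consists of samples of a polynomial, so $\ell$ is a sum of $d$ functions of one root each. Order $p$ then imposes only $(p-1)d$ conditions.

This suggests that efficiency above $1/2$ requires phases $\xi^{\mathsf T}\ell$ with degenerate critical points. Oscillatory integrals measure such degeneracy.

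## IV. The Capacity Pre-Log

Put $\chi_{1/2}(\kappa)=\min[\,1-1/L,\;1-Q/L+\kappa/2\,]$. The following three theorems hold under the assumptions of Section II.

**Theorem 1.** *For every $D$ and all $\kappa\ge0$, we have $\chi(\kappa)\ge\chi_{1/2}(\kappa)$. For Lebesgue-almost every $D$ and all $\kappa\ge0$,*

$$\chi(\kappa)\le\chi_{1/2}(\kappa)+\frac1{\sqrt{2L}} .$$

Call $D$ a *Vandermonde* matrix if $D=\operatorname{diag}(g)VT$, where $V_{lq}=\zeta_l^{\,q-1}$ with distinct nodes $\zeta_l$, no $g_l$ is zero, and $T$ is invertible. Examples are $Q$ consecutive columns of a discrete Fourier transform matrix with nonzero weights, and polynomial basis-expansion models.

**Theorem 2.** *If $D$ is a Vandermonde matrix, then*

$$\frac{(Q-1)^2}{L(L+Q-3)}\;\le\;1-\frac1L-\chi(\kappa_0)\;\le\;\frac{Q-1}{L\,\lfloor (L-1)/(Q-1)\rfloor}.$$

**Theorem 3.** *For every $D$, we have $\chi(\kappa_0)\le1-1/(L-1)$. Equality holds if $Q=2$.*

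We derive these theorems from two propositions. Call $\sigma\in[0,d]$ a *decay exponent* of $D$ if there is an open set $\Omega\subseteq\Omega_0$, with complement of measure zero, such that every $\psi\in C_c^\infty(\Omega)$ satisfies

$$\Big|\int\psi(t)\,e^{\,i\operatorname{Re}\xi^{\mathsf T}\ell(t)}\,dt\Big|\lesssim(1+\|\xi\|)^{-\sigma},\qquad \xi\in\mathbb Z[i]^n .\tag{2}$$

The implied constant may depend on $\psi$.

**Proposition 4.** *If $\sigma$ is a decay exponent of $D$, then for all $\kappa\ge0$,*

$$\chi(\kappa)\le1-\frac QL+\frac\kappa2+\frac{d-\sigma}{2L}.$$

**Proposition 5.**

*(a) For every $D$, we have $\chi(2\kappa_0)=1-1/L$.*

*(b) Let $p\ge2$ be an integer. Suppose that, at every point of $\Omega_0$, the partial derivatives of $\ell$ of orders $1,\dots,p-1$ span a subspace of dimension at most $n-d$. Then $\chi(\kappa_0)\ge1-1/L-d/(pL)$.*

### A. The price of a degree of freedom

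Let $L\to\infty$ with $Q/L\to\beta\le1/2$, the regime emphasized in [1]. For generic $D$, Theorem 1 gives

$$\chi(\kappa)\to\min[\,1,\;1-\beta+\kappa/2\,].$$

Removing the penalty $\beta$ therefore takes link rate $2\beta$, twice the rate suggested by (1). Knowledge of the codebook and joint processing of many blocks do not lower this price.

### B. Property (A) does not determine the pre-log

In the same limit, the penalty $1-\chi(\kappa_0)$ tends to $\beta/2$ for generic $D$. For Vandermonde matrices, Theorem 2 and the inequality $\lfloor n/d\rfloor\ge(n-d+1)/d$ place all its limit points in

$$\Big[\frac{\beta^2}{1+\beta},\;\frac{\beta^2}{1-\beta}\Big].$$

This interval lies strictly below $\beta/2$ for $0<\beta<1/3$. At $\beta=0.1$, the same link reduces the penalty to $0.05$ for generic fading and to about $0.01$ for band-limited fading.

### C. The error term in Theorem 1 has the right order

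Take $L=\binom{Q+1}2+Q-1$. There are exactly $n-d$ partial derivatives of orders one and two, so Proposition 5(b) applies with $p=3$ to every $D$. Thus

$$\chi(\kappa_0)-\chi_{1/2}(\kappa_0)\ge\frac d{6L}\sim\frac1{3\sqrt{2L}}\qquad(Q\to\infty).$$

## V. Proof of the Upper Bounds

### A. Architecture of the proof

1. Replace the channel by an additive channel on $\mathbb T^n$.
2. Use (2) to bound a maximal operator associated with its noise.
3. Deduce an inequality between the entropies of the two outputs given $M$.
4. Combine this inequality with the link constraint to prove Proposition 4.
5. Find the decay exponents needed for Theorems 1–3.

### B. Step 1: An additive channel on a torus

Fix $\eta\in(0,1)$. Implied constants may depend on $D$ and $\eta$. Choose a smooth function $\omega$ with values in $[0,1]$ and compact support in $\Omega$, such that $\mathbb E\,\omega(t)\ge1-\eta$. Let $\psi$ be the probability density proportional to $\omega$ times the density of $t$.

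Do the following independently for each antenna and block. With probability $\omega(t)$, set $\tilde t=t$. Otherwise draw $\tilde t$ afresh from $\psi$. Then $\tilde t$ has density $\psi$. Define

$$z=\theta(x)+\ell(\tilde t)+\delta u\in\mathbb T^n,\qquad \theta(x)=(\log x_l-\log x_1)_{l=2}^L .$$

Here $\log0$ is read as $0$, and $u$ is an independent vector with a fixed smooth density supported in the unit ball of $\mathbb C^n$.

Let $Z_1,Z_2$ be the resulting sequences, and let $\mu$ be the law of $\ell(\tilde t)+\delta u$. Given $X$, the pairs $(Y_1,Z_1)$ and $(Y_2,Z_2)$ are independent and identically distributed. The following lemma is proved in Appendix A.

**Lemma 6.** *For every code and $r=1,2$,*

$$I(X;Z_r)\le N[(L-Q)\log\rho+O(1)],\tag{3}$$

$$I(X;Y_r\mid Z_r)\le N[\eta L\log\rho+O(\log\log\rho)].\tag{4}$$

### C. Step 2: A maximal inequality

Let $\mathcal V$ be the support of $\mu$. For $f\ge0$ on $\mathbb T^{nN}$, define

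$$\mathcal Af(\theta)=\int f(\theta+v)\,\mu^{\otimes N}(dv),\qquad \mathcal Mf(z)=\sup_{v\in\mathcal V^N}\mathcal Af(z-v).$$

**Lemma 7.** *We have $\|\mathcal Mf\|_2^2\le\Gamma^N\|f\|_2^2$, where $\Gamma\lesssim\rho^{\,d-\sigma}\log^2\rho$ does not depend on $N$.*

*Proof.* Moving the suprema inside the integrals bounds $\mathcal M$ by the composition of $N$ one-block maximal operators. By Fubini's theorem, it suffices to treat $N=1$.

The characters of $\mathbb T^n$ are $z\mapsto e^{i\operatorname{Re}\xi^{\mathsf T}z}$ with $\xi\in\mathbb Z[i]^n$. By (2) and the smoothness of the density of $u$,

$$|\hat\mu(\xi)|\lesssim(1+\|\xi\|)^{-\sigma}(1+\delta\|\xi\|)^{-2n-1}.$$

Write the smooth function $\mathcal Af$ as $\sum_{j\ge0}f_j$, where $f_0$ collects the frequencies $\|\xi\|\le1$ and $f_j$ those with $2^{j-1}<\|\xi\|\le2^j$. Parseval's identity gives

$$\|f_j\|_2\lesssim2^{-\sigma j}(1+2^j\delta)^{-2n-1}\|f\|_2,\qquad \|\partial^\alpha f_j\|_2\le2^{j|\alpha|}\|f_j\|_2 .$$

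Taylor expansion in the $2n$ real variables therefore yields

$$\Big\|\sup_{\|v\|\le2^{-j}}|f_j(\cdot-v)|\Big\|_2\le\sum_\alpha\frac{2^{-j|\alpha|}}{\alpha!}\|\partial^\alpha f_j\|_2\le e^{2n}\|f_j\|_2 .$$

The set $\mathcal V$ lies within distance $\delta$ of a smooth image of a compact subset of $\mathbb C^d$. It can thus be covered by $O(2^{2dj}(1+2^j\delta)^{2n})$ balls of radius $2^{-j}$. For each $j$, bound the squared supremum over $\mathcal V$ by the sum of the squared suprema over these balls. This gives

$$\|\mathcal Mf\|_2\lesssim\sum_{j\ge0}2^{(d-\sigma)j}(1+2^j\delta)^{-n-1}\|f\|_2\lesssim\delta^{-(d-\sigma)}\log(1/\delta)\,\|f\|_2 .\qquad\blacksquare$$

### D. Step 3: An entropy inequality

**Lemma 8.** $\;\mathsf h(Z_1\mid M)-\mathsf h(Z_2\mid M)\le2I(Z_2;M\mid X)+N\log\Gamma$.

*Proof.* All the conditional densities involved are bounded, so the entropies are finite. Let $f_m$ be the square root of the density of $Z_2$ given $M=m$. Then $\|f_m\|_2=1$.

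We use the inequality $\mathbb E_P\log f\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}f$ twice. First, let $P$ be the law of $Z_2$ given $(X,M)$, and $P'$ its law given $X$. Averaging, we get

$$-\tfrac12\mathsf h(Z_2\mid M)\le I(Z_2;M\mid X)+\mathbb E\log\mathcal Af_M(\theta(X)),$$

where $\theta$ acts blockwise. Since $Z_1-\theta(X)\in\mathcal V^N$, we have $\mathcal Af_M(\theta(X))\le\mathcal Mf_M(Z_1)$.

Second, let $P$ be the law of $Z_1$ given $M$, and $P'$ the uniform measure. By Lemma 7,

$$\mathbb E\log\big(\mathcal Mf_M(Z_1)\big)^2\le-\mathsf h(Z_1\mid M)+N\log\Gamma .$$

Combining these inequalities proves the lemma. $\blacksquare$

### E. Step 4: Proof of Proposition 4

Since $M$ and $Z_1$ are independent given $X$,

$$I(X;Z_1,M)\le I(X;Z_1)+H(M)-H(M\mid X).\tag{5}$$

Next, $\mathsf h(Z_1\mid X,M)=\mathsf h(Z_2\mid X)$, so Lemma 8 gives

$$\begin{aligned}
I(X;Z_1,M)-I(X;Z_2,M)&=\mathsf h(Z_1\mid M)-\mathsf h(Z_2\mid M)-I(Z_2;M\mid X)\\
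&\le H(M\mid X)+N\log\Gamma .
\end{aligned}$$

Because $M$ is a function of $Y_2$, it follows that

$$I(X;Z_1,M)\le I(X;Z_2)+I(X;Y_2\mid Z_2)+H(M\mid X)+N\log\Gamma .\tag{6}$$

The term $H(M\mid X)$ cancels in the average of (5) and (6). Moreover, $M$ is independent of $(Y_1,Z_1)$ given $X$, so

$$I(X;Y_1,M)\le I(X;Z_1,M)+I(X;Y_1\mid Z_1).$$

Using $H(M)\le\kappa NL\log\rho$ and Lemmas 6 and 7, we obtain

$$\frac{I(X;Y_1,M)}N\le\Big(L-Q+\frac{\kappa L+d-\sigma+3\eta L}2\Big)\log\rho+O(\log\log\rho).$$

Apply Fano's inequality, let $\rho\to\infty$, and then let $\eta\to0$. This proves Proposition 4.

### F. Step 5: Decay exponents

**Lemma 9.** *The following are decay exponents:*

*(i) $\max[0,\,d-\sqrt{2L}]$, for almost every $D$;*

*(ii) $2d^2/(n+d-1)$, for every Vandermonde $D$;*

*(iii) $2/n$, for every $D$.*

Part (i), Proposition 4 and (1) give the upper bound in Theorem 1. At $\kappa_0$, Proposition 4 reads $\chi(\kappa_0)\le1-1/L-\sigma/(2L)$. Parts (ii) and (iii) therefore give the upper bounds on $\chi(\kappa_0)$ in Theorems 2 and 3.

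By a partition of unity, it suffices to prove (2) for $\psi$ of small support, on which we can fix branches of the logarithms. We put $\xi_1=-\sum_{l\ge2}\xi_l$.

*Proof of (i).* Consider the map $(D,c)\mapsto D^{\mathsf T}\operatorname{diag}(c)D$ on the open set where $D$ has Property (A) and $c\in\mathbb C^L$ has at least $Q$ nonzero entries. There $\operatorname{diag}(c)D$ has rank $Q$. Hence the differential

$$E\mapsto E^{\mathsf T}\operatorname{diag}(c)D+D^{\mathsf T}\operatorname{diag}(c)E$$

is onto the symmetric matrices.

The symmetric matrices of corank $m$ form a complex submanifold of codimension $m(m+1)/2$. Its preimage therefore has dimension $LQ+L-m(m+1)/2$. For $m\ge\sqrt{2L}$, this is less than $LQ$, so the preimage projects to a null set of matrices $D$. Thus, for almost every $D$,

$$\operatorname{rank}\big(D^{\mathsf T}\operatorname{diag}(c)D\big)>Q-\sqrt{2L}\quad\text{for all such }c.\tag{7}$$

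Fix such a $D$ and a unit vector $\xi\in\mathbb C^n$. The function $\Phi(s)=\sum_{l=1}^L\xi_l\log(Ds)_l$ is locally invariant under scaling of $s$. Up to a constant, $\xi^{\mathsf T}\ell$ is its restriction to the hyperplane $(Ds)_1=1$, on which $t$ is an affine coordinate. A critical point of $\xi^{\mathsf T}\ell$ is therefore a critical point of $\Phi$, and satisfies

$$D^{\mathsf T}(\xi_l/a_l)_{l=1}^L=0 .$$

By Property (A), at least $Q+1$ of the $\xi_l$ are then nonzero. The Hessian of $\Phi$ is $-D^{\mathsf T}\operatorname{diag}(\xi_l/a_l^2)D$. At the critical point it annihilates $s$, so restriction to the hyperplane preserves its rank. By (7), the real Hessian of $\operatorname{Re}\xi^{\mathsf T}\ell$, which has twice this rank, has rank greater than $2(d-\sqrt{2L})$.

We now use the standard estimates for $\int\psi e^{i\lambda\phi}$ with a smooth real phase $\phi$ [18, Thms. 7.7.1 and 7.7.6]. Near a noncritical point, the integral decays faster than any power of $\lambda$. Near a critical point where the Hessian in $m$ real variables is nonsingular, the integral over these variables is $O(\lambda^{-m/2})$. Both estimates are locally uniform in the remaining variables and in parameters. Compactness of the unit sphere and of the support of $\psi$ gives (2) with $\Omega=\Omega_0$. $\blacksquare$

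For (ii) and (iii) we need an estimate of van der Corput type, proved in Appendix B. Related estimates for complex phases appear in [19].

**Lemma 10.** *Take $m$ closed discs in $\mathbb C$ whose concentric doubles are disjoint, and let $\psi$ be smooth and supported in the product of the discs. On the doubled discs, let $\varphi$ and $G$ be holomorphic, with $G$ and $1/G$ bounded and $\varphi'=P/G$. Here $P$ is a polynomial of degree at most $n-1$ whose coefficient vector has norm $\lambda\ge1$. Then*

$$\Big|\int\psi(\tau)\,e^{\,i\operatorname{Re}\sum_{j=1}^m\varphi(\tau_j)}\,d\tau\Big|\lesssim\lambda^{-2m^2/(n+m-1)} .$$

*The constant depends only on $n$, the discs, and bounds on $G^{\pm1}$ and on finitely many derivatives of $\psi$.*

*Proof of (ii).* Here $h_l/g_l$ is the value at $\zeta_l$ of a polynomial of degree at most $d$, which $t$ determines up to scale. Let $\Omega\subseteq\Omega_0$ be the set where this polynomial has $d$ distinct roots $\tau_1,\dots,\tau_d$. Its complement is a proper algebraic set. On $\Omega$, the roots are local holomorphic coordinates, and

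$$a_l=\frac{g_l}{g_1}\prod_{j=1}^d\frac{\tau_j-\zeta_l}{\tau_j-\zeta_1}.\tag{8}$$

Up to a constant, $\xi^{\mathsf T}\ell=\sum_j\varphi(\tau_j)$, where

$$\varphi'(\tau)=\sum_{l=1}^L\frac{\xi_l}{\tau-\zeta_l}=\frac{P(\tau)}{\prod_l(\tau-\zeta_l)} .$$

Since $\sum_l\xi_l=0$, the degree of $P$ is at most $n-1$. The linear map $\xi\mapsto P$ is injective, so $\lambda\gtrsim\|\xi\|$. Apply Lemma 10 with $m=d$. $\blacksquare$

*Proof of (iii).* Any two rows of $D$ are independent, so $a_2,\dots,a_L$ are nonconstant and pairwise nonproportional. Choose linear coordinates $(\tau,t')\in\mathbb C\times\mathbb C^{d-1}$ in which each of them depends on $\tau$. Then $a_l$ is a multiple of $\tau-\zeta_l(t')$, for distinct affine functions $\zeta_2,\dots,\zeta_L$. Let $\Omega\subseteq\Omega_0$ be the set where their values are distinct.

For fixed $t'$, the $\tau$-derivative of $\xi^{\mathsf T}\ell$ is $\sum_{l\ge2}\xi_l/(\tau-\zeta_l(t'))$. Its numerator has degree at most $n-1$ and norm $\gtrsim\|\xi\|$, locally uniformly in $t'$. Apply Lemma 10 with $m=1$ and integrate over $t'$. $\blacksquare$

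## VI. Proof of the Lower Bounds

### A. Reduction to a single block

Suppose that, for every $\eta>0$ and all large $\rho$, we have a one-block scheme with

- $\gtrsim\rho^{\,m}$ uniformly bounded input vectors,
- $O(\rho^{\,\kappa L})$ relay symbols, where $\kappa>0$, and
- error probability at most $\eta$.

Then $\chi(\kappa)\ge m/L$. Indeed, by Fano's inequality the induced memoryless channel has capacity at least $(1-\eta)m\log\rho-O(1)$. Using it in a fraction $1-O(1/\log\rho)$ of the blocks meets the link constraint. Meeting the power constraint changes $\rho$ only by a constant factor.

Both schemes below use $x_1=1$ and, for $l\ge2$,

$$x_l=e^{\theta_l},\qquad \theta_l\in K\delta\,\mathbb Z[i],\qquad|\theta_l|\le1 .$$

The constant $K$ is chosen last, and the error estimates do not depend on it.

Outside an event of probability $\eta/2$, the vectors $t^{(r)}$ lie in a fixed compact subset of $\Omega_0$, and $w^{(r)}$ and $1/h_1^{(r)}$ are bounded. Then

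$$v_l^{(r)}:=y_l^{(r)}/y_1^{(r)}=x_l\,a_l(t^{(r)})\,(1+O(\delta)).\tag{9}$$

We work on this good event. If the relay's quantities leave the ranges they have on it, the relay sends a fixed symbol.

For $B\subseteq\{2,\dots,L\}$ with $|B|=d$, Property (A) shows that the gradients of the $a_l$, $l\in B$, are linearly independent. These functions therefore have a unique common zero $t_B$. Again by Property (A), no other $a_l$ vanishes at $t_B$.

### B. First part: Proposition 5(a)

This is a quantized form of the identifiability argument in [1]. The relay sends $v^{(2)}_2,\dots,v^{(2)}_{2Q-1}$, rounded to $\delta\mathbb Z[i]$. This takes $O(\rho^{2d})$ symbols.

Restrict all vectors, and the rows of $D$, to the first $2Q-1$ positions. Let $\Pi$ be the projection onto the orthogonal complement of the restricted column space. Define

$$\Lambda b=\big(\Pi\operatorname{diag}(a(t^{(r)}))\,b\big)_{r=1,2}.$$

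The kernel of $\Lambda$ contains the constant vectors. We claim that it almost surely contains nothing else. The minors of $\Lambda$ are polynomials in $(t^{(1)},t^{(2)})$, so one example suffices.

Split $\{2,\dots,2Q-1\}$ into sets $B_1,B_2$ of size $d$, and take $t^{(r)}=t_{B_r}$. If $\Lambda b=0$, then $\operatorname{diag}(a(t_{B_r}))b$ lies in the column space and vanishes on $B_r$. It is therefore a multiple of $a(t_{B_r})$, so $b$ is constant off $B_r$. The two complements cover all positions and share position 1. Hence $b$ is constant, as claimed.

Outside a further event of probability $\eta/2$, we thus have $\|\Lambda b\|\gtrsim\|b\|$ whenever $b_1=0$. The decoder seeks a constellation point $x'$ with

$$\Pi\,(v^{(r)}_l/x'_l)_l=O(\delta),\qquad r=1,2,$$

where the threshold is set so that the true input qualifies. By (9), the vector $b_l=x_l/x'_l-1$ then satisfies $\Lambda b=O(\delta)$, so $b=O(\delta)$.

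For large $K$, the first $2Q-1$ symbols are thus recovered. Equation (9) next gives $t^{(1)}$, and then the remaining symbols, to within $O(\delta)$. There are $\gtrsim\rho^n$ inputs, so part (a) follows, using (1) for the reverse inequality.

### C. Second part: Proposition 5(b)

Let $J(t)$ be the $n\times d$ Jacobian matrix of $\ell$. The next lemma is proved in Appendix C.

**Lemma 11.** *As $\gamma\to0$, we have $\Pr[\,|\det(\Xi J(t))|\le\gamma\,]\to0$, uniformly over $d\times n$ matrices $\Xi$ with orthonormal rows.*

*Transmitter.* Put $\varepsilon=\delta^{1/p}$, and require in addition that $|\theta_l|\le\varepsilon$ for $2\le l\le Q$. The number of inputs is

$$\gtrsim(\varepsilon/\delta)^{2d}\,\delta^{-2(n-d)}=\rho^{\,n-d/p}.$$

*Local estimates.* Antenna $r$ rounds $(v^{(r)}_2,\dots,v^{(r)}_Q)$ to $\varepsilon\mathbb Z[i]^d$. By (9), the result is $\hat t^{(r)}=t^{(r)}+O(\varepsilon)$. Using principal logarithms, define

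$$F_r(t)=\Big(\log\frac{a_l(t)}{a_l(\hat t^{(r)})}\Big)_{l=2}^L,\qquad b^{(r)}=\Big(\log\frac{v_l^{(r)}}{a_l(\hat t^{(r)})}\Big)_{l=2}^L .$$

Antenna $r$ can compute $b^{(r)}$, and

$$b^{(r)}=\theta+F_r(t^{(r)})+O(\delta).\tag{10}$$

*Relay.* By hypothesis, there is a $d\times n$ matrix $\Xi$ with orthonormal rows that annihilates the derivatives of $\ell$ of orders $1,\dots,p-1$ at $\hat t^{(2)}$. One such matrix is agreed on in advance for each grid point. Taylor's theorem gives $\Xi F_2(t^{(2)})=O(\varepsilon^p)=O(\delta)$, so

$$\Xi b^{(2)}=\Xi\theta+O(\delta).$$

The relay sends $\hat t^{(2)}$. It also rounds $\Xi b^{(2)}$ to $\delta\mathbb Z[i]^d$ and sends the result modulo $q\delta\mathbb Z[i]^d$, where $q=\lceil K'\varepsilon/\delta\rceil$ and $K'$ is a large constant. The number of relay symbols is $O(\varepsilon^{-2d}q^{2d})=O(\rho^d)$.

*Decoder.* By (10), $\Xi b^{(1)}=\Xi\theta+O(\varepsilon)$. For large $K'$, the decoder can therefore undo the modular reduction. It then knows $\Xi(b^{(1)}-b^{(2)})$, and hence $\Xi F_1(t^{(1)})$, to within $O(\delta)$.

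The matrix $\Xi$ is independent of $t^{(1)}$. By Lemma 11, outside a further event of probability $\eta/2$, the inverse of $\Xi J(t^{(1)})$ is bounded. The second derivatives of $F_1$ are bounded near $\hat t^{(1)}$. So, for large $\rho$ and all $t$ within $O(\varepsilon)$ of $\hat t^{(1)}$,

$$\|\Xi F_1(t)-\Xi F_1(t^{(1)})\|\gtrsim\|t-t^{(1)}\| .$$

Searching this neighborhood determines $t^{(1)}$ to within $O(\delta)$. Equation (10) then gives $\theta$ to within $O(\delta)$, and hence exactly when $K$ is large. This proves part (b).

### D. Completion of the proofs

The pre-log $1-Q/L$ is achievable without the relay [2]. Time-sharing with Proposition 5(a) gives the lower bound in Theorem 1.

For Theorem 2, use the root coordinates in (8). All mixed partial derivatives of $\ell$ vanish in these coordinates, so the derivatives of orders $1,\dots,p-1$ span at most $(p-1)d$ dimensions. By the chain rule, this span does not depend on the coordinates. The rank bound extends by continuity from the dense set $\Omega$ to $\Omega_0$. Proposition 5(b) therefore applies with $p=\lfloor n/d\rfloor\ge2$, which completes the proof of Theorem 2.

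If $Q=2$, there is one derivative of each order, so Proposition 5(b) applies with $p=n$. It gives $\chi(\kappa_0)\ge(n-1/n)/L=1-1/(L-1)$, which completes the proof of Theorem 3.

## VII. Conclusions and Future Work

In the regime where [1] shows that a second antenna reduces the penalty to $1/L$, a remote antenna needs more link rate than the cut-set bound indicates. For generic covariances and long blocks it needs twice as much. For slow band-limited fading and long blocks, the cut-set rate already reduces the penalty from $\beta$ to about $\beta^2$.

We have not determined the whole function $\chi(\kappa)$ for general finite $L$, and the two bounds in Theorem 2 differ when $Q\ge3$. For $Q=2$, we conjecture that $\chi$ is linear on $[0,\kappa_0]$ and on $[\kappa_0,2\kappa_0]$. The case $L<2Q-1$ and the case of several remote antennas are not treated here.

## Appendix A: Proof of Lemma 6

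The first $d$ components of $\ell(\tilde t)$ are the logarithms of the components of $\tilde t$. They have a bounded density on $\mathbb T^d$, since $\psi$ has compact support in $\Omega_0$. Hence $\ell(\tilde t)$ lies in any given ball of radius $\delta$ with probability $O(\delta^{2d})$. The density of $\mu$ is therefore $O(\delta^{2d-2n})=O(\rho^{L-Q})$. Since $\mathsf h(Z_r)\le0$, this gives (3).

For (4), drop the antenna index. In each block let $z^0=\log x_1+\log h_1\in\mathbb T$, and let $Z^0$ be the sequence of these values. Then

$$I(X;Y\mid Z)\le I(X;Z^0\mid Z)+I(X;Y\mid Z,Z^0).$$

Given $t$, the variable $h_1$ has density proportional to $|h_1|^{2d}e^{-c(t)|h_1|^2}$ for some $c(t)>0$. Thus $\log h_1$ is conditionally a translate of a fixed random variable with bounded density on $\mathbb T$. The first term is consequently at most $-N\mathsf h(\log h_1\mid t)=O(N)$.

The additive noise ensures that $\mathsf h(Y\mid X,Z,Z^0)\ge0$. The second term is therefore at most the sum over blocks of $\mathsf h(y\mid z,z^0)$. Fix a block, and put

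$$E=\mathbb E\|x\|^2,\qquad S=\mathbf 1\{\tilde t\ne t\},\qquad U_l=\big\lfloor\log\max[1,\sqrt\rho\,|x_lh_l|]\big\rfloor .$$

We construct an estimate $\hat y$ from $(z,z^0,S,U)$. If $S=1$ or $U_l=0$, set $\hat y_l=0$. Otherwise, $(z,z^0)$ determines $\log(x_lh_l)+\delta u_l$ in $\mathbb T$, with the convention $u_1=0$. The integer $U_l$ confines its real part to an interval of length $1+2\delta<2\pi$. We can therefore compute $\hat y_l=\sqrt\rho\,x_lh_le^{\delta u_l}$.

On $\{S=0\}$, we have $|y_l-\hat y_l|\le e+2|x_lh_l|+|w_l|$. Hence

$$\mathbb E\big[\|y-\hat y\|^2\mathbf 1_{S=0}\big]\lesssim1+E,\qquad \mathbb E\big[\|y-\hat y\|^2\mathbf 1_{S=1}\big]\lesssim\rho(1+E).$$

Since $\Pr[S=1]\le\eta$, the Gaussian maximum-entropy bound gives

$$\begin{aligned}
\mathsf h(y\mid z,z^0)&\le H(S,U)+\mathsf h(y-\hat y\mid S)\\
&\le\sum_lH(U_l)+\eta L\log\rho+L\log(1+E)+O(1).
\end{aligned}$$

Finally, $H(U_l)\le1+\log(1+\mathbb EU_l)$ and $\mathbb EU_l\le\log(1+\rho E)+O(1)$. These bounds are concave in $E$, whose average over the blocks is at most $L$. Jensen's inequality gives (4). $\blacksquare$

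## Appendix B: Proof of Lemma 10

Let $\nu_j$ be the number of zeros of $P$ in the $j$th doubled disc, counted with multiplicity. Then $\sum_j\nu_j\le n-1$. Put $\epsilon_j=\lambda^{-1/(\nu_j+1)}$. Let $\Delta(\tau)$ be the minimum of $1$ and the distance from $\tau$ to the zeros of $P$.

Write $P(\tau)=P_0\prod_\alpha(\tau-\alpha)$, so that $\lambda\le|P_0|\prod_\alpha(1+|\alpha|)$. For $\tau$ in the $j$th disc and $\alpha$ outside its double, $|\tau-\alpha|\gtrsim1+|\alpha|$. On the $j$th disc we thus have

$$|\varphi'|\gtrsim\lambda\Delta^{\nu_j},\qquad |\partial^k(1/\varphi')|\lesssim\Delta^{-k}/|\varphi'|\quad(k\le3),\tag{11}$$

where $\partial$ is the Wirtinger derivative. The second bound follows by differentiating $G/P$ in factored form.

Take a smooth function $\omega_0:\mathbb C\to[0,1]$ that vanishes on the unit disc and equals $1$ outside its double. Set

$$\omega_j(\tau)=\prod_\alpha\omega_0\big((\tau-\alpha)/\epsilon_j\big).$$

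Then $\omega_j$ vanishes where $\Delta<\epsilon_j$, and $|\partial^k\omega_j|\lesssim\Delta^{-k}$ for $k\le3$. The function $1-\omega_j$ is supported on a set of area $O(\epsilon_j^2)$.

Insert $1=\prod_j[\omega_j(\tau_j)+(1-\omega_j(\tau_j))]$ into the integral and expand. In each variable that carries a factor $\omega_j$, apply three times the identity

$$\int b\,e^{i\operatorname{Re}\varphi}=2i\int\partial(b/\varphi')\,e^{i\operatorname{Re}\varphi}.$$

By (11), each resulting integrand is bounded by a constant times a product of one-variable functions. The $j$th factor is either $1-\omega_j$ or

$$(\lambda\Delta^{\nu_j+1})^{-3}\mathbf 1_{\Delta\ge\epsilon_j}\le(\epsilon_j/\Delta)^3\,\mathbf 1_{\Delta\ge\epsilon_j}.$$

In both cases its integral over the disc is $O(\epsilon_j^2)$. The whole integral is therefore $O\big(\lambda^{-2\sum_j1/(\nu_j+1)}\big)$. The Cauchy–Schwarz inequality gives $\sum_j1/(\nu_j+1)\ge m^2/(n+m-1)$. $\blacksquare$

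## Appendix C: Proof of Lemma 11

The rows of $J(t)$ are $\nabla a_l^{\mathsf T}/a_l(t)$. By the Cauchy–Binet formula,

$$\det(\Xi J(t))=\sum_{|B|=d}\det(\Xi^B)\,\det\big((\nabla a_l)_{l\in B}\big)\prod_{l\in B}\frac1{a_l(t)},$$

where $\Xi^B$ consists of the columns of $\Xi$ indexed by $B\subseteq\{2,\dots,L\}$.

Choose $B$ with $\det\Xi^B\ne0$, multiply by $\prod_{l\in B}a_l(t)$, and let $t\to t_B$ within $\Omega_0$. The term indexed by $B$ is a nonzero constant. All other terms tend to zero, because exactly the $a_l$ with $l\in B$ vanish at $t_B$. Thus $\det(\Xi J(\cdot))$ is a nonzero rational function, and $\det(\Xi J(t))\ne0$ almost surely.

The continuous functions

$$\Xi\mapsto\mathbb E\max\big[0,\;2-|\det(\Xi J(t))|/\gamma\big]$$

dominate the probability in the lemma and decrease pointwise to zero as $\gamma\downarrow0$. The matrices with orthonormal rows form a compact set, so the convergence is uniform by Dini's theorem. $\blacksquare$
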